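# Which Regularization Is Enough for Last-Iterate Convergence in Zero-Sum Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to reach a Nash equilibrium without averaging is to regularize a zero-sum game toward a reference strategy, solve the regularized game, and take the solution as the new reference. Convergence has been proved for several families of regularizers separately. We determine exactly which regularizers work. Under smoothness and curvature assumptions, self-play converges in every zero-sum game, for every bounded schedule of regularization weights, if and only if the regularizer is a Bregman divergence up to an explicit error in its gradient. This condition is also equivalent to bounded regret, so for these methods no-regret is necessary as well as sufficient for last-iterate convergence. When the condition holds, the method converges in all extensive-form games with perfect recall, even with a different regularizer at each information state. When it fails, using the regularizer at one information state, with the Kullback–Leibler (KL) divergence everywhere else, can create an attracting cycle. For a normalized $f$-divergence the condition is $1-1/r\le f'(r)\le\ln r$. The two directions of KL are therefore the two extremes of what works.

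## 1 Introduction

Learning in games rests on a classical implication: if both players of a zero-sum game have no regret, their average strategies approach equilibrium (Cesa-Bianchi & Lugosi, 2006). The strategies actually played may cycle forever (Mertikopoulos et al., 2018). Since policies stored in neural networks are expensive to average, much recent work seeks convergence of the last iterate.

Regularization is one of the main remedies. Each player pays a penalty $\tau g_\mu(\pi)$ for moving away from a reference strategy $\mu$, and learning settles at a regularized equilibrium. Repeatedly resetting $\mu$ to that equilibrium removes the bias (Pérolat et al., 2021). This scheme was used to reach expert play in Stratego (Pérolat et al., 2022).

The paper *Regularization is Enough for Last-Iterate Convergence in Zero-Sum Games*, cited below as [RegFTRL], calls this the **adaption approach** and proposes a general regularizer $g$. Its guarantee for a fixed reference in normal-form games is indeed general. Its guarantee for the adaption approach covers Bregman divergences and, as a separate case, the moment projection $D_{\mathrm{KL}}(\mu,\pi)$. This leaves a basic question. Does every strongly convex penalty lead to a Nash equilibrium, and if not, which ones do?

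We answer with one inequality, which we call *admissibility*. Our contributions are as follows.

1. **A characterization.** Admissibility, bounded regret, and last-iterate convergence in all zero-sum games are equivalent (Theorem 1). Sufficiency holds in all extensive-form games, with no uniqueness assumption (Theorem 2).
2. **A counterexample for every other regularizer.** One inadmissible information state can trap an otherwise KL-regularized system in a cycle, from every start near the uniform strategy (Theorem 3). Cycles also occur when both players use the same regularizer everywhere (Theorem 4).
3. **Explicit classifications.** We identify all admissible $f$-divergences. We also show that self-play with an $\alpha$-divergence and a constant weight converges in all matrix games exactly when $0\le\alpha\le1$ (Section 4).

### 1.1 Related Work

The adaption approach was analyzed for KL by Pérolat et al. (2021) and for the moment projection by Abe et al. (2023). Sokota et al. (2023) use a continuously moving reference. The closest result is that of Abe et al. (2024), who prove convergence in monotone games for Bregman divergences, the moment projection, and the $\alpha$- and Rényi divergences with $\alpha\in(0,1)$. These results give sufficient conditions.

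In optimization, the adaption approach is a proximal point method (Rockafellar, 1976). It has been studied with Bregman divergences (Eckstein, 1993), $f$-divergences (Iusem et al., 1994; Auslender & Haddou, 1995), and translation-invariant penalties (Laude & Patrinos, 2023). The inequalities in our characterization come from this literature, where they are hypotheses. Admissibility is the proximal-distance inequality of Auslender & Teboulle (2006) with a Bregman potential, and the two-sided bound on $f'$ appears in Teboulle (1997). Our main contribution is to prove that they are necessary. We know of no earlier converse of this kind.

Several other ideas that we use have precedents. Alvarez et al. (2004) characterize Hessian metrics by the existence of Bregman-type Lyapunov functions, and Mertikopoulos & Sandholm (2018) study the resulting game dynamics. Regret is closely related to passivity (Cheung & Piliouras, 2021; Abdelraouf & Shamma, 2026). Theorem 3 resembles a converse passivity theorem (Khong & van der Schaft, 2018), but its destabilizing environment must be a finite zero-sum game played by KL learners. Constructing cycles by interpolation and duality follows the approach of Goujaud et al. (2023) and Kharitenko & Scherer (2024).

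## 2 Preliminaries

### 2.1 Extensive-Form and One-Shot Games

We consider finite two-player zero-sum extensive-form games (EFGs) with perfect recall. A profile $\pi$ assigns a distribution $\pi_I$ to each information state $I$, and the expected payoffs are $V^1=V$ and $V^2=-V$. For a strategy $\sigma$ of player $i$, let $\rho^\sigma(I)$ be the product of that player's own action probabilities on the way to $I\in\mathcal I_i$. The numbers $\rho^\sigma(I)\sigma_I(a)$ form its realization plan.

Let $q_\pi(I,a)$ be the acting player's counterfactual value (Zinkevich et al., 2007). We use the standard identity

$$r(\sigma,\pi):=V^i(\sigma,\pi^{-i})-V^i(\pi)=\sum_{I\in\mathcal I_i}\rho^\sigma(I)\,\langle q_\pi(I,\cdot),\sigma_I-\pi_I\rangle. \tag{1}$$

The exploitability $\mathcal E(\pi)$ is the sum over both players of $\max_\sigma r(\sigma,\pi)$. We fix constants $w_I>0$ and put $Q_\pi(I,\cdot)=q_\pi(I,\cdot)/w_I$.

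All our counterexamples are **one-shot games**: each player privately observes an independently drawn type $I$ and then acts once. In these games $w_I$ is the probability of type $I$, so $Q_\pi$ is the ordinary conditional action value. A matrix game is the case of one type per player.

### 2.2 The Adaption Approach

A regularizer is a function $g_\mu(\pi)$ of two points in the interior $\Delta^\circ$ of a simplex $\Delta$ with at least two actions. Derivatives are taken along $\mathcal T=\{v:\sum_av_a=0\}$, and payoff vectors are projected onto $\mathcal T$. Write

$$G(\pi,\mu)=\nabla g_\mu(\pi),\qquad M(\mu)=\nabla^2g_\mu(\mu).$$

Give each information state a regularizer $g^I$. A **run** of the adaption approach is a sequence of interior profiles satisfying

$$Q_{\mu_k}(I,\cdot)=\tau_k\,G^I(\mu_{k,I},\mu_{k-1,I})\qquad\text{for all }I\text{ and all }k\ge1. \tag{2}$$

Thus $\mu_k$ is a regularized equilibrium for the reference $\mu_{k-1}$. As in Theorem 4 of [RegFTRL], the regularized games are solved exactly and their solutions are interior. If $\|\nabla g_\mu\|$ tends to infinity at the boundary, Brouwer's theorem gives a run from every interior start.

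A schedule is **bounded** if $0<\inf_k\tau_k\le\sup_k\tau_k<\infty$. A run **converges** if its realization plans converge to those of a Nash equilibrium. Scaling payoffs and weights $\tau_k$ together preserves runs, so all our examples can be given payoffs in $[-1,1]$.

### 2.3 Other Notations

We write $D_h(p,x)=h(p)-h(x)-\langle\nabla h(x),p-x\rangle$, and $e_a$ denotes a vertex of $\Delta$. "KL" alone means $g_\mu(\pi)=D_{\mathrm{KL}}(\pi,\mu)$. A bar denotes the average over one period. Constants $c,C>0$ may change from line to line.

## 3 Which Regularizers Stabilize the Adaption Approach

This section states the characterization and then strengthens each direction. The proofs are in Appendix A.

### 3.1 The Characterization

**Assumption 1** (Smoothness). *The function $g$ is $C^3$ on $\Delta^\circ\times\Delta^\circ$, with $\nabla^2g_\mu(\pi)\succ0$ and $G(\mu,\mu)=0$.*

**Assumption 2** (Growth). *For some $\beta<2$, we have $c\|v\|^2\le M(\mu)[v,v]\le C\|v\|^2/(\min_a\mu_a)^{\beta}$.*

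**Assumption 3** (Entropic curvature). *We have $M(\mu)[v,v]\ge c\sum_av_a^2/\mu_a$.*

All three hold for every $f$-divergence with $f\in C^3$ and $f''>0$. Assumption 3 follows from strong convexity relative to entropy, which [RegFTRL] assumes in its discrete-time analysis. We need it only for Theorem 4.

For a function $h$ on $\Delta^\circ$, define the **slack**

$$s(p;\pi,\mu)=D_h(\pi,\mu)-\big\langle G(\pi,\mu)-\nabla h(\pi)+\nabla h(\mu),\;p-\pi\big\rangle. \tag{3}$$

It is affine in $p$. By the three-point identity,

$$s(p;\pi,\mu)=D_h(p,\mu)-D_h(p,\pi)-\langle G(\pi,\mu),p-\pi\rangle. \tag{4}$$

**Definition 1.** *The regularizer $g$ is **admissible** if $M=\nabla^2h$ for some $h$, and $s(p;\pi,\mu)\ge0$ for all $p\in\Delta$ and all $\pi,\mu\in\Delta^\circ$.*

The function $h$ is determined by $g$ up to an affine term, so no search is involved. By (3), the gradient of $g$ may differ from that of $D_h$, but the error toward any vertex must not exceed $D_h(\pi,\mu)$.

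A learner with $\tau=1$ moves from $x_{t-1}$ to $x_t$ in response to the payoff vector $G(x_t,x_{t-1})$. We say that $g$ has **bounded regret** if, for each $x_0$, the sums $\sum_{t\le K}\langle G(x_t,x_{t-1}),p-x_t\rangle$ are bounded above over all interior sequences, all $K$ and all $p\in\Delta$.

**Theorem 1.** *Under Assumptions 1–3, the following are equivalent.*

1. *$g$ is admissible.*
2. *$g$ has bounded regret.*
3. *In every zero-sum EFG with $g$ at all information states, every run with a bounded schedule converges.*
4. *In every zero-sum one-shot game with $g$ at one information state and KL at the others, every run with a constant weight converges.*

**Remark 1.** The classical implication leads from no-regret to convergence of averages. For the adaption approach, Theorem 1 gives convergence of the last iterate, and it also gives the converse.

### 3.2 Last-Iterate Convergence in EFGs

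**Theorem 2.** *Suppose that each information state of a zero-sum EFG uses an admissible regularizer satisfying Assumptions 1–2. Then every run with a bounded schedule converges.*

**Remark 2.** The regularizers may differ between players and between states. Neither the Nash equilibrium nor the solution of (2) has to be unique. The theorem covers the moment projection and the squared $L_2$ distance, whose use in EFGs is supported only by experiments in [RegFTRL].

### 3.3 Cycles for Every Other Regularizer

**Theorem 3.** *Let $g$ satisfy Assumption 1 and be inadmissible. There are a zero-sum one-shot game, a constant weight $\tau$ and an $\epsilon>0$ with the following property. If one designated information state uses $g$ and all others use KL, then every $\mu_0$ in a neighborhood of the uniform profile starts a unique run. This run approaches a periodic orbit and satisfies $\mathcal E(\mu_k)\ge\epsilon$ for all $k$.*

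For self-play we also use the infinitesimal form of Definition 1. If $M=\nabla^2h$, Taylor expansion of (3) gives

$$s(p;x+d,x)=H_{x,p}[d,d]+o(\|d\|^2) \tag{5}$$

locally uniformly, where the quadratic form $H_{x,p}$ is continuous in $(x,p)$. Call $g$ **locally admissible** if $M$ is a Hessian and $H_{x,p}\succeq0$ for all $x\in\Delta^\circ$ and $p\in\Delta$.

**Theorem 4.** *Let $g$ satisfy Assumptions 1–3, and let all information states use $g$.*

1. *If $g$ is not locally admissible, some symmetric zero-sum one-shot game has a nonconstant periodic run with a constant weight.*
2. *If $g$ is not admissible, some symmetric zero-sum one-shot game has a nonconstant periodic run with a periodic schedule that takes at most two values.*

**Remark 3.** In these examples every regularized game is strictly concave–convex, has an interior solution, and is solved exactly. Improving the inner solver therefore cannot prevent the failure.

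## 4 Admissibility of Common Regularizers

Let $g_\mu(\pi)=\sum_a\mu_af(\pi_a/\mu_a)$ with $f\in C^3(0,\infty)$ and $f''>0$. Normalize $f(1)=f'(1)=0$ and $f''(1)=1$.

**Corollary 1.** *On any simplex with at least two actions, this regularizer is admissible if and only if*

$$1-\frac1r\;\le\;f'(r)\;\le\;\ln r\qquad\text{for all }r>0. \tag{6}$$

*If $f'''(1)\notin[-2,-1]$, then self-play with a constant weight has a nonconstant periodic run in some symmetric zero-sum matrix game.*

The upper bound in (6) is attained by KL, and the lower bound by the moment projection. These are the two $f$-divergences used in [RegFTRL]. The Hellinger, Jensen–Shannon and Jeffreys divergences lie between them.

**Corollary 2.** *For the $\alpha$-divergence, defined by $f'(r)=\int_1^rt^{\alpha-2}dt$, all constant-weight self-play runs converge in all zero-sum matrix games if and only if $0\le\alpha\le1$.*

Thus the known range of $\alpha$ cannot be enlarged. Both Pearson's $\chi^2$ ($\alpha=2$) and Neyman's $\chi^2$ ($\alpha=-1$) admit cycles in the interior of the simplex.

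**Corollary 3.** *Under Assumptions 1–2, every Bregman divergence $D_\phi(\pi,\mu)$ and every reversed Bregman divergence $D_\phi(\mu,\pi)$ is admissible. Under Assumptions 1–3, no quadratic penalty $\frac12M(\mu)[\pi-\mu,\pi-\mu]$ is even locally admissible.*

Replacing a divergence of entropic curvature by its second-order expansion therefore always destroys the guarantee.

## 5 Conclusion

For the adaption approach, a regularizer is enough exactly when it has bounded regret, and (3) makes this condition explicit. Our results concern exact solutions of the regularized games, use counterfactual values in general EFGs, and give no convergence rate. Assumption 2 excludes the logarithmic barrier from Theorems 1, 2 and 4. If all states share one regularizer and the weight must also be constant, we prove that local admissibility is necessary and that admissibility is sufficient. These conditions agree for $\alpha$-divergences, but we do not determine the exact class in that restricted setting.

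# A Technical Proofs

## A.1 Basic Lemmas

The first lemma collects standard boundary properties (compare Pauwels, 2024).

**Lemma 1.** *If $M=\nabla^2h$ satisfies Assumption 2, then $h$ extends continuously to $\Delta$. For $p\in\Delta$, we have $D_h(p,x)\ge c\|p-x\|^2$, and $D_h(p,x)\to0$ as $x\to p$.*

*Proof.* Let $o$ be the uniform distribution. The Taylor remainder of $h(x)$ at $o$ is

$$\int_0^1(1-t)\,M(o+t(x-o))[x-o,x-o]\,dt.$$

Its integrand is at most $C(1-t)^{1-\beta}$, so dominated convergence gives the extension. The lower bound is strong convexity. For $x\in\Delta^\circ$ near $p$, we have $2x-p\in\Delta^\circ$. Convexity then gives $D_h(p,x)\le h(p)-2h(x)+h(2x-p)\to0$. ∎

**Lemma 2.** *If $\oint\langle M(\gamma)\gamma',\gamma-\bar\gamma\rangle\ge0$ for every $C^1$ loop $\gamma$ in $\Delta^\circ$, then $M$ is a Hessian.*

*Proof.* Take a loop and a point $p\in\Delta^\circ$. Attach a segment to $p$ and back, which changes no line integral. Reparametrize the loop to spend almost all of its time at $p$. In the limit, $\oint\langle M\,dx,x-p\rangle\ge0$. Reversing the loop gives equality, and varying $p$ gives $\oint M\,dx=0$. Hence $M$ is the Jacobian of a map. Since $M$ is symmetric, that map is a gradient. ∎

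A **track** is a $T$-periodic sequence $x_t\in\Delta^\circ$, together with the payoffs $u_t=G(x_t,x_{t-1})$ that generate it. Its matrix is

$$P(s,t)=\langle x_s-\bar x,\;u_t-\bar u\rangle.$$

It belongs to the space $\mathcal M$ of $T\times T$ matrices with zero row and column sums. The regret against $\bar x$ over one period is $-\operatorname{tr}P$.

**Lemma 3.** *An inadmissible $g$ has a track with $T\ge3$, with $x_0$ uniform, and with $\operatorname{tr}P<0$.*

*Proof.* We first find a track and a point $p\in\Delta^\circ$ with $\sum_t\langle u_t,x_t-p\rangle<0$. If $M$ is not a Hessian, finely discretize a loop that violates the hypothesis of Lemma 2. Otherwise $s(p;\pi,\mu)<0$ for some $p$, which we may take to be interior. Jump from $\mu$ to $\pi$ and return in $N$ equal steps. By (4) and (5), the sum equals $s(p;\pi,\mu)+O(1/N)$.

Now repeat this track $m$ times, stay at $p$ for $m^2$ steps, and visit the uniform distribution once. The new track has $\bar x=p+O(1/m)$ and $\sum_tu_t=O(m)$. Therefore

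$$\operatorname{tr}P=\sum_t\langle u_t,x_t-p\rangle+\Big\langle\sum_tu_t,\;p-\bar x\Big\rangle=-cm+O(1),$$

which is negative for large $m$. ∎

*Proof of Theorem 1 from Theorems 2–4.* If $g$ is admissible, (4) bounds its regret by $\max_pD_h(p,x_0)$, which is finite by Lemma 1. If not, repeating the track of Lemma 3 gives linear regret. So statements 1 and 2 are equivalent. KL is admissible by (3), so Theorem 2 shows that statement 1 implies statements 3 and 4. Theorems 4 and 3 give the respective converses. ∎

## A.2 Proof of Theorem 2

For a strategy $\sigma$ of player $i$, define the nonnegative quantities

$$L_k(\sigma)=\sum_{I\in\mathcal I_i}w_I\rho^\sigma(I)D_{h_I}(\sigma_I,\mu_{k,I}),\qquad S_k(\sigma)=\sum_{I\in\mathcal I_i}w_I\rho^\sigma(I)\,s_I(\sigma_I;\mu_{k,I},\mu_{k-1,I}).$$

Equations (1), (2) and (4) give

$$r(\sigma,\mu_k)/\tau_k+S_k(\sigma)=L_{k-1}(\sigma)-L_k(\sigma). \tag{7}$$

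Let $\Sigma$ be the disjoint union of the two players' sets of pure strategies. Identify a profile $\pi$ with the equivalent pair of mixtures $\pi[\sigma]=\prod_I\pi_I(\sigma(I))$. Both $r(\cdot,\pi)$ and $S_k$ are affine in the realization plan. The function

$$R(p,\pi)=\sum_{\sigma\in\Sigma}p[\sigma]\,r(\sigma,\pi)=V(p^1,\pi^2)-V(\pi^1,p^2)$$

is antisymmetric.

**Step 1: summability.** Every zero-sum matrix game has an equilibrium in which each unused pure strategy is strictly suboptimal (Goldman & Tucker, 1956). Let $m$ be such an equilibrium of the normal form, with support $\Sigma^*$. Put $\delta_k=\sum_{\sigma\notin\Sigma^*}\mu_k[\sigma]$. Then $R(m,\mu_k)=-R(\mu_k,m)\ge c\delta_k$. Summing (7) over $k$, with weights $m[\sigma]$, gives

$$\sum_k\delta_k<\infty,\qquad\sum_kS_k(\sigma)<\infty\quad\text{and}\quad\sup_kL_k(\sigma)<\infty\quad(\sigma\in\Sigma^*).$$

For all other $\sigma$, (7) gives $\sum_{k\le K}S_k(\sigma)=O(K)$, because $r$ is bounded.

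**Step 2: slow movement.** Let $d_k=\max_\sigma|r(\sigma,\mu_k)-r(\sigma,\mu_{k-1})|$. Applying (1) to one player at a time gives

$$d_k\le C\sum_I\rho^{\mu_k}(I)\,\|\mu_{k,I}-\mu_{k-1,I}\|.$$

Since $s(\pi;\pi,\mu)=D_h(\pi,\mu)\ge c\|\pi-\mu\|^2$, it follows that

$$d_k^2\le C\sum_{\sigma\in\Sigma}\mu_k[\sigma]S_k(\sigma)\le C\sum_{\sigma\in\Sigma^*}S_k(\sigma)+C\delta_k\sum_{\sigma\in\Sigma}S_k(\sigma).$$

Step 1 and the Cauchy–Schwarz inequality now yield $\sum_{k\le K}d_k=O(\sqrt K)$.

**Step 3: a limit point.** By Step 2, some window $(k,k+\ell]\subset[K/2,K]$ of length $\ell=\lfloor K^{1/4}\rfloor$ has $\sum_jd_j=O(K^{-1/4})$. For $\sigma\in\Sigma^*$, (7) bounds the sum of $r(\sigma,\mu_j)/\tau_j$ over this window by $L_k(\sigma)\le C$. Some term is thus at most $C/\ell$, and so $r(\sigma,\mu_k)\le CK^{-1/4}$. Letting $K\to\infty$, we obtain a limit point $p$ of the run with $r(\sigma,p)\le0$ for all $\sigma\in\Sigma^*$.

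**Step 4: convergence.** Step 3 gives $R(p,\mu_k)=-R(\mu_k,p)\ge-C\delta_k$. By (7), the quantity $L_k(p^1)+L_k(p^2)$ increases by at most $C\delta_k$ at step $k$. By Lemma 1, it tends to zero along a subsequence. Since $\sum_k\delta_k<\infty$, it tends to zero along the whole sequence.

Hence $\mu_{k,I}\to p_I$ whenever $\rho^p(I)>0$, and the realization plans converge. For every $\sigma\in\Sigma$, (7) gives $\sum_{k\le K}r(\sigma,\mu_k)/\tau_k\le L_0(\sigma)$. As $r(\sigma,\mu_k)\to r(\sigma,p)$, this forces $r(\sigma,p)\le0$. So $p$ is a Nash equilibrium. ∎

## A.3 Building a Game from Periodic Sequences

In a one-shot game, stack player $i$'s strategies over its types into a vector $x^i$. Every biaffine function $V(x^1,x^2)$ is the payoff of such a game: write it as $\sum_{I,J}(x^1_I)^\top A_{IJ}x^2_J$ and use the payoff matrices $A_{IJ}/(w_Iw_J)$.

With $\tau=1$, equation (2) reads $\nabla_{x^i}V^i=u^i$, where $u^i$ stacks the vectors $w_IG^I$. Any positive type weights $w_I$ are allowed. To make them probabilities, scale $V$ and $w$ together and, if necessary, add a type with no decision.

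A solution of (2) is a stationary point of a strictly concave–convex function, so it is unique. It is a Nash equilibrium only if all $G^I$ vanish, that is, only if $\mu_k=\mu_{k-1}$.

**Lemma 4.** *Let $(x^i_t,u^i_t)$, $i=1,2$, be arbitrary $T$-periodic sequences. Let $X_i$ and $U_i$ have columns $x^i_t-\bar x^i$ and $u^i_t-\bar u^i$. Suppose that $X_1$ and $X_2$ have rank $T-1$ and that*

$$X_1^\top U_1+U_2^\top X_2=0. \tag{8}$$

*Then some biaffine $V$ satisfies $\nabla_{x^i}V^i(x^1_t,x^2_t)=u^i_t$ for all $i$ and $t$. If both players have the same data, the game is symmetric.*

*Proof.* With $+$ denoting the pseudoinverse, set

$$A=U_1X_2^+-(X_1^+)^\top U_2^\top(\mathrm{Id}-X_2X_2^+).$$

Each $X_i^+X_i$ is the projection onto $\mathbf 1^\perp$, and $U_i\mathbf 1=0$. Hence $AX_2=U_1$, and (8) gives $X_1^\top A=-U_2^\top$. Take

$$V=(x^1-\bar x^1)^\top A(x^2-\bar x^2)+\langle\bar u^1,x^1\rangle-\langle\bar u^2,x^2\rangle.$$

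For identical data, $A=UX^+-(UX^+)^\top+(X^+)^\top U^\top XX^+$, which is skew-symmetric by (8). ∎

When each type follows a track, (8) becomes the **balance condition**

$$\sum_{I\in\mathcal I_1}w_IP_I+\sum_{J\in\mathcal I_2}w_JP_J^\top=0. \tag{9}$$

## A.4 Proof of Theorem 3

The key lemma says that KL learners can balance any track with positive regret.

**Lemma 5.** *Let $T\ge3$. Let $\mathcal C\subset\mathcal M$ be the convex cone generated by the matrices of two-action KL tracks and their transposes. Every element of $\mathcal M$ with positive trace is interior to $\mathcal C$.*

*Proof.* By separation, it suffices to show that any $W\in\mathcal M$ with nonnegative inner product against all of $\mathcal C$ is a nonnegative multiple of $\mathrm{Id}-\mathbf 1\mathbf 1^\top/T$.

For a KL track put $K(s,t)=D_{\mathrm{KL}}(x_s,x_t)$. Then $\langle x_s,\ln x_t-\ln x_{t-1}\rangle=K(s,t-1)-K(s,t)$. Since $W$ has zero row and column sums,

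$$\langle W,P\rangle=\sum_{s,t}K(s,t)\,[W(s,t+1)-W(s,t)].$$

Fix $s\ne t$. Let the first action have probability $1/2$ at time $s$, probability $e^{-L^2}$ at time $t$, and probability $e^{-L}$ at all other times. As $L\to\infty$, we have $K(s,t)\sim L^2/2$, while every other entry is $O(L)$. Thus $W(s,t)\le W(s,t+1)$ for $s\ne t$. The transposed generators give $W(s,t)\le W(s+1,t)$ for $s\ne t$.

For $s-t\notin\{0,1\}$ modulo $T$, we obtain

$$W(s,t)\le W(s,t+1)\le W(s+1,t+1).$$

Repeating this $T$ times returns to the starting entry, so all these inequalities are equalities. They link all off-diagonal entries, which are therefore equal. Zero row sums make $W$ a multiple of $\mathrm{Id}-\mathbf 1\mathbf 1^\top/T$. The multiple is nonnegative because $W(t+1,t)\le W(t+1,t+1)$. ∎

**Step 1: a cycle.** Give player 1 the track of Lemma 3, with matrix $P_0$ and type weight $1$. By Lemma 5, $-P_0$ is interior to $\mathcal C$. Choose finitely many generators that span $\mathcal M$ and whose tracks give both players rank $T-1$. Subtracting a small positive multiple of their sum from $-P_0$ leaves a point of $\mathcal C$. So (9) has a solution with finitely many tracks in which all the chosen ones have positive weight.

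Lemma 4 gives a game with a periodic run $\xi_t=(x^1_t,x^2_t)$. Its $T$ points are distinct by the rank condition.

**Step 2: adding stabilizers.** For $m=1,2$, define the periodic sequence $z^m_t$ by

$$z^m_m=0,\qquad z^m_t=z^m_{t-1}+\xi_t-\bar\xi. \tag{10}$$

By the rank condition, each player's part of $z^m_t$ is nonzero when $t\not\equiv m$. Choose generic orthonormal coordinates in each player's tangent space, so that all coordinates of these vectors are nonzero. Let $L$ be large, and put $c^m_t=\operatorname{sig}(L^2z^m_t)$ coordinatewise, where $\operatorname{sig}$ is the logistic function.

For each coordinate $j$ and each $m$, add a two-action KL type of weight $L^{-3}$, whose first action has probability $c^m_j$. Give this type to the player who does not own coordinate $j$. Add

$$L^{-1}(c^m_j-\bar c^m_j)(\xi_j-\bar\xi_j)$$

to that player's payoff, and subtract it from the other's. Equation (2) for the new types is exactly the recursion in (10), with $z^m=L^{-2}\operatorname{logit}c^m$.

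To preserve the cycle, the original part of the game must now supply the payoffs $u_t+L^{-1}\sum_m(c^m_t-\bar c^m)$. This changes the left side of (8) by an element of $\mathcal M$ that is $O(1/L)$ and does not depend on the type weights. Our generators span $\mathcal M$, so an $O(1/L)$ change of their weights restores (8).

Apply Lemma 4 again. Its matrix $A$ stays bounded as $L\to\infty$. Writing $\Omega$ for the skew matrix with off-diagonal blocks $A$ and $-A^\top$, the original types obey

$$wG(\xi_t,\xi_{t-1})=\bar u+\Omega(\xi_t-\bar\xi)-L^{-1}\sum_m\big(\operatorname{sig}(L^2z^m_t)-\bar c^m\big).$$

**Step 3: attraction.** Every run conserves $z^1-z^2$. Linearize around the cycle within a level set of this quantity. Let $\eta$ be the variation of $\xi$, and $\zeta$ the common variation of $z^1$ and $z^2$. Then

$$(B_t+\Gamma_t)\eta_t=-N_t\eta_{t-1}-\Gamma_t\zeta_{t-1},\qquad\zeta_t=\zeta_{t-1}+\eta_t,$$

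where

$$B_t=w\,\partial_\pi G-\Omega,\qquad N_t=w\,\partial_\mu G,\qquad\Gamma_t=L\sum_m\operatorname{diag}\big(\operatorname{sig}'(L^2z^m_t)\big).$$

The matrices $B_t$ and $N_t$ are bounded, and the symmetric part of $B_t$ is uniformly positive definite. By the implicit function theorem, the update is defined and $C^1$ near the cycle.

For $t\not\equiv1,2$, we have $\Gamma_t\to0$, so the Jacobian of the update stays bounded. For $t=1,2$, we have $\Gamma_t=(L/4)\,\mathrm{Id}+o(1)$, so the Jacobian tends to the map $(\eta,\zeta)\mapsto(-\zeta,0)$. This map has square zero. The Jacobian of a full period therefore tends to zero.

Fix $L$ so that its norm is below $1/4$. On every sufficiently close level set, the period map is then a contraction of a small ball into itself. Runs that start near the cycle stay near it and approach a periodic orbit. No point of the cycle is a Nash equilibrium, so their exploitability is bounded below.

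**Step 4: the uniform start.** The type that uses $g$ is already uniform at time $0$. For each KL type, approximate its probability at time $0$ by a fraction $k/N$. Replace its two actions by $k$ and $N-k$ copies. The KL update preserves ratios between copies, and their totals evolve as before. A neighborhood of the uniform profile now lies in the region found in Step 3. ∎

## A.5 Proof of Theorem 4, Part 1

Suppose that no symmetric one-shot game has a nonconstant periodic run with constant weight. We show that $g$ is locally admissible.

**Step 1: a multiplier.** Let $T\ge3$ be odd, and put $\omega_k=2\pi k/T$ and $\hat x_k=T^{-1}\sum_tx_te^{-i\omega_kt}$. For a track define

$$E_k=\operatorname{Re}(\hat x_k^*\hat u_k),\qquad1\le k<T/2.$$

Summing $P+P^\top$ over the $T$ time shifts of a track gives a circulant matrix with Fourier coefficients $2TE_k$.

Suppose the vectors $E$ generated the whole space as a cone. Then some positive combination of them would vanish. We could include a track that differs from a constant at exactly one time, whose shifts have rank $T-1$. Giving both players all shifts of these tracks would satisfy (9), and Lemma 4 would produce a cycle.

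Hence there is a vector $m\ne0$, depending on $T$, such that

$$\sum_km_kE_k\ge0\quad\text{for every track.} \tag{11}$$

A small sinusoid of frequency $k$ has $E_k>0$ and all other $E_l=0$. So $m_k\ge0$. Extend $m$ to $\mathbb Z_T$ by $m_0=0$ and $m_{-k}=m_k$.

By Assumption 3, $M[v,v]$ is unbounded along a line with direction $v$. We can therefore fix $x$ and $v$ such that

$$M':=\tfrac{d}{da}M(x+av)[v,v]\big|_{a=0}\ne0.$$

**Step 2: $m_1>0$.** Let $Z=\{k:m_k=0\}$. A track whose strategy frequencies lie in $Z$ attains the minimum value $0$ in (11). Its first variation at a frequency $l\notin Z$ shows that $\hat u_l=0$.

Suppose that $1,j\in Z$, with $1\le j\le T-2$. Apply this observation to the track $x+(\epsilon\cos\omega_1t+\epsilon'\cos\omega_jt)v$. The quadratic Taylor term of $\langle v,G(x+av,x+bv)\rangle$ has the form $(a-b)(c_1a+c_2b)$, with $c_1+c_2=M'$. Put $\lambda_k=e^{-i\omega_k}$. The mixed derivative of $\langle v,\hat u_{j+1}\rangle$ at $\epsilon=\epsilon'=0$ is a nonzero multiple of

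$$\frac{c_1+c_2\lambda_1}{1-\lambda_1}+\frac{c_1+c_2\lambda_j}{1-\lambda_j}.$$

No other terms share this frequency, because $T$ is odd. The imaginary part of this expression is $-\frac{M'}2\big(\cot\frac\pi T+\cot\frac{\pi j}T\big)\ne0$. Hence $j+1\in Z$. By induction, $m_1=0$ would imply $m=0$.

**Step 3: $m_k/m_1\to1$ as $T\to\infty$, for each fixed $k\ge1$.** Fix $K$. Let $m^\infty$ be a subsequential limit of $(m_1,\dots,m_K)/\max_{k\le K}m_k$, extended evenly as before.

Let $\gamma$ be a trigonometric polynomial loop in $\Delta^\circ$ of degree at most $K$. Sample it as $x_t=\gamma(\epsilon t)$, with $\epsilon=2\pi/T$. Then $E_k=0$ for $k>K$, and

$$E_k/\epsilon\to E_k^\infty(\gamma):=\operatorname{Re}\big(\hat\gamma_k^*\,\widehat{(M(\gamma)\gamma')}_k\big).$$

Time reversal changes the sign of $E_k^\infty$. So (11) gives $\sum_km^\infty_kE^\infty_k(\gamma)=0$.

Take $\gamma=x+a\psi v$, where $\psi$ is any real trigonometric polynomial of degree at most $K$. The term of order $a^2$ vanishes. Since $M'\ne0$, the term of order $a^3$ gives, after symmetrization,

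$$\sum_{j+k+l=0}(jm^\infty_j+km^\infty_k+lm^\infty_l)\,\hat\psi_j\hat\psi_k\hat\psi_l=0.$$

All coefficients of this polynomial must vanish. In particular, $(k+1)m^\infty_{k+1}=km^\infty_k+m^\infty_1$ for $1\le k<K$. Thus $m^\infty_1=\dots=m^\infty_K=1$, which proves the claim.

By Parseval's identity, $\oint\langle M(\gamma)\gamma',\gamma-\bar\gamma\rangle=0$ for all trigonometric polynomial loops. By density this holds for all $C^1$ loops. Lemma 2 now gives $M=\nabla^2h$.

**Step 4: the second-order term.** Let $E^-$ belong to the reversed sampled loop. Since $u_t=\epsilon M(\gamma)\gamma'+O(\epsilon^2)$, the leading terms cancel and $E_k+E_k^-=O(\epsilon^2)$. Step 3 and (11) give $\sum_k(E_k+E^-_k)\ge-o(\epsilon^2)$. On the other hand, (4) and (5) give

$$2\sum_kE_k=\frac1T\sum_ts(\bar\gamma;x_t,x_{t-1})=\frac{\epsilon^2}{2\pi}\oint H_{\gamma,\bar\gamma}[\gamma',\gamma']+o(\epsilon^2),$$

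and the same expansion holds for $E^-$. Hence $\oint H_{\gamma,\bar\gamma}[\gamma',\gamma']\ge0$, first for trigonometric polynomials and then for all $C^1$ loops.

Suppose that $H_{y,p}[d,d]<0$ for some $y,p,d$. Choose a loop that has mean close to $p$ and rests at $y$ on an interval. Add $N^{-1/2}\chi(t)\sin(Nt)\,d$, where $\chi\ne0$ is a smooth bump supported in that interval. As $N\to\infty$ the integral tends to $-\infty$, a contradiction. ∎

## A.6 Proof of Theorem 4, Part 2

By part 1 we may assume that $M=\nabla^2h$. Since the slack is affine in $p$, we have $s(e_a;\pi,\mu)<0$ for some $a$, $\pi$ and $\mu$. Choose $s_0>0$ and a closed box $\mathcal P$ around $e_a$, in the affine hull of $\Delta$, on which $s(\cdot;\pi,\mu)\le-s_0$. Put $G_0=G(\pi,\mu)$.

We construct an oscillator that carries the strategy from $\pi$ to $\mu$ in many small steps. One large step then returns it to $\pi$. The negative slack of that step pays for the energy that the oscillator loses.

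By Assumption 3, $h-c\sum_jx_j\ln x_j$ is convex. So for each $\theta\in\mathcal T$, the maximizer $x(\theta)$ of $\langle\theta,x\rangle-h(x)$ is interior, and $x(\cdot)$ is the inverse of $\nabla h$. By Lemma 1, $\langle\theta,e_a-x(\theta)\rangle\le C$. Therefore

$$x(\theta)\to e_a\quad\text{as}\quad\min_{j\ne a}(\theta_a-\theta_j)\to\infty. \tag{12}$$

**Step 1: a continuous model.** We choose constants $\Lambda$, $R_1$, $R_2$ large and then $\delta>0$ small, in that order. The unknowns range over the box

$$|\nu|\le R_1,\qquad b\in\mathcal T\text{ with }\|b\|_\infty\le R_2,\qquad p\in\mathcal P,\qquad0\le\kappa\le1/s_0,$$

where $\|b\|_\infty$ refers to orthonormal coordinates on $\mathcal T$.

Let $J$ be the rotation of $\mathbb R^2$ by a positive right angle, and let $\tilde e_a$ be the projection of $e_a$ onto $\mathcal T$. For $z\in\mathbb R^2$ define

$$Bz=(G_0-\delta b)z_1+\Lambda\tilde e_az_2,\qquad\varphi(x,z)=(1+\delta\nu)Jz-\kappa\delta B^\top(x-p).$$

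On $[0,2\pi]$, solve

$$\dot\theta=b+Bz/\delta,\qquad\dot z=\varphi(x(\theta),z),\qquad\theta(0)=\nabla h(\pi),\quad z(0)=(1,0). \tag{13}$$

Note that $\delta\dot\theta(0)=G_0$. One implicit step of length $\delta$ therefore returns to the initial state if the flow ends at $x=\mu$ and at

$$z^-:=z(0)-\delta\varphi(\pi,z(0)).$$

We seek a zero of the map $F$ with components

$$F_1=\frac{z_2(2\pi)-z^-_2}{\delta},\quad F_2=\theta(2\pi)-\nabla h(\mu),\quad F_3=p-\bar x,\quad F_4=\frac{\|z(2\pi)\|^2-\|z^-\|^2}{2\delta^2}.$$

**Step 2: signs on the faces.** For small $\delta$, we have $\|z(t)-e^{(1+\delta\nu)Jt}z(0)\|\le C\delta$, with $C$ independent of $R_1$ and $R_2$. Consequently,

$$F_1=2\pi\nu+O(1),\qquad F_2=2\pi b+O(1+R_1).$$

For large $R_1$ and $R_2$, each of these coordinates has the sign of its own variable on the two corresponding faces of the box.

As $\delta\to0$, the path $\delta\theta(t)$ converges uniformly to $G_0\sin t+\Lambda\tilde e_a(1-\cos t)$. Coordinate $a$ of this limit is strictly largest outside a set of times of measure $O(1/\Lambda)$. By (12), for large $\Lambda$ and small $\delta$, the mean $\bar x$ is interior to $\mathcal P$ for all values of the unknowns. So $F_3$ also points outward on its faces.

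Suppose now that $F_2=F_3=0$. Along (13),

$$\tfrac{d}{dt}\tfrac12\|z\|^2=-\kappa\delta^2\langle\dot\theta-b,\;x-p\rangle,\qquad\tfrac d{dt}D_h(p,x)=\langle\dot\theta,x-p\rangle.$$

The term containing $b$ integrates to zero because $p=\bar x$. Hence

$$\tfrac12\|z(2\pi)\|^2-\tfrac12=-\kappa\delta^2\,[D_h(p,\mu)-D_h(p,\pi)].$$

Direct expansion gives

$$\tfrac12\|z^-\|^2-\tfrac12=\kappa\delta^2\langle G_0,\pi-p\rangle+\tfrac12\delta^2+o(\delta^2).$$

By (4), $F_4=-\kappa\,s(p;\pi,\mu)-\frac12+o(1)$, uniformly in the unknowns. This is negative at $\kappa=0$ and positive at $\kappa=1/s_0$.

Thus the linear homotopy from $F_4$ to $\kappa-1/(2s_0)$ creates no zero of $F$ on the boundary of the box. After this homotopy, every coordinate points outward on its own faces. So $F$ has Brouwer degree $1$. We now fix $\delta$.

**Step 3: the game.** Fix $y^*\in\Delta^\circ$ and an eigenvector $v$ of $M(y^*)$, scaled so that $M(y^*)v=\|v\|^2v$. Let $\epsilon>0$ be small. Give each player a type of weight $1$ with strategy $x$, and two types of weight $(\kappa\delta^2\epsilon^2)^{-1}$ with strategies $y^1$ and $y^2$. Put $z_j=\langle v,y^j-y^*\rangle/\epsilon$.

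Introduce further unknowns $b^1,b^2$ in the unit box of $v^\perp\cap\mathcal T$. On symmetric profiles, prescribe the action values

$$Q_x=b+Bz/\delta,\qquad Q_{y^j}=\epsilon\,\big(\varphi_j(x,z)\,v+b^j\big).$$

For $\kappa>0$, multiplying by the type weights gives an affine field $\Omega\xi+\ell$ in $\xi=(x,y^1,y^2)$, with $\Omega$ skew-symmetric. These are therefore the action values of the symmetric game $V(\xi,\xi')=\langle\xi,\Omega\xi'\rangle+\langle\ell,\xi-\xi'\rangle$. The update equations themselves also make sense at $\kappa=0$.

Start at $x_0=\pi$, $y^1_0=y^*+\epsilon v/\|v\|^2$ and $y^2_0=y^*$. Take $N$ steps with $\tau=N/(2\pi)$. In the variables $x$ and $(y^j-y^*)/\epsilon$, this is a consistent implicit one-step method with coefficients that are uniformly $C^1$ on compact sets. As $N\to\infty$ and $\epsilon\to0$, it converges to (13), uniformly over the box. In the same limit, the component of $M(y^*)(y^j-y^*)/\epsilon$ orthogonal to $v$ moves with velocity $b^j$.

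One further step with $\tau=1/\delta$ returns to the start exactly when $x_N=\mu$ and both defects

$$\delta\big(\varphi_j(\pi,z(0))\,v+b^j\big)-G(y^j_0,y^j_N)/\epsilon=:d_jv+d_j^\perp$$

vanish, where $d_j^\perp\perp v$. These defects converge uniformly to $(z(2\pi)-z^-)_j\,v+(2\pi+\delta)b^j$.

In $F$, replace $\theta(2\pi)$ by $\nabla h(x_N)$ and $z(2\pi)$ by $z^-+(d_1,d_2)$. Keep $F_3$ unchanged, and append $d_1^\perp$ and $d_2^\perp$. The resulting continuous map converges uniformly to $\big(F,(2\pi+\delta)b^1,(2\pi+\delta)b^2\big)$, which has degree $1$. For large $N$ and small $\epsilon$ it therefore has a zero in the interior of the box, where $\kappa>0$.

At this zero, the first component gives $d_2=0$. The fourth then gives $d_1=0$, because $z^-_1$ and $z^-_1+d_1$ are both close to $1$. The run thus closes after $N+1$ steps. It is nonconstant because $\pi\ne\mu$. ∎

## A.7 Proofs of the Corollaries

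*Proof of Corollary 1.* Here $M$ is the Hessian of negative entropy. With $r_a=\pi_a/\mu_a$, equation (4) and the identity $\sum_a\mu_a(r_a-1)=0$ give

$$s(p;\pi,\mu)=\sum_ap_a\big[\ln r_a-f'(r_a)\big]+\sum_a\mu_a\big[r_af'(r_a)-r_a+1\big]. \tag{14}$$

Condition (6) makes every bracket nonnegative.

Conversely, fix $r>0$ and set $\mu_a=\delta$ and $\pi_a=r\delta$. Let a second action $b$, with $\mu_b$ bounded below, absorb the difference. Both brackets at $b$ are $O(\delta^2)$, so

$$s(e_a;\pi,\mu)=\ln r-f'(r)+O(\delta),\qquad s(e_b;\pi,\mu)=\delta\,[rf'(r)-r+1]+O(\delta^2).$$

Letting $\delta\to0$ shows that admissibility implies (6).

Expanding (14) to second order gives

$$H_{\mu,p}[d,d]=\frac12\sum_a\big[-(1+f'''(1))\,p_a+(2+f'''(1))\,\mu_a\big]\frac{d_a^2}{\mu_a^2}.$$

Take $d=e_a-e_b$ and let $\mu_a\to0$. The choices $p=e_a$ and $p=e_b$ show that local admissibility requires $-2\le f'''(1)\le-1$.

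If this fails, Section A.5 shows that for some $T$ no multiplier (11) exists. Its Step 1 then supplies balanced tracks of rank $T-1$. Normalize their weights to sum to one, and merge them into the single track $(w_Ix_{I,t}(a))_{I,a}$ on a larger simplex. Probability ratios are unchanged, so the merged track has matrix $\sum_Iw_IP_I$ and the same rank. Lemma 4 gives a symmetric matrix game. ∎

*Proof of Corollary 2.* For each $r$, the integral $\int_1^rt^{\alpha-2}dt$ is nondecreasing in $\alpha$. It equals the two bounds in (6) at $\alpha=0$ and $\alpha=1$, so Theorem 2 applies on $[0,1]$. Outside this interval, $f'''(1)=\alpha-2\notin[-2,-1]$, and Corollary 1 gives a cycle. ∎

*Proof of Corollary 3.* For $D_\phi(\pi,\mu)$, take $h=\phi$ in (3). For $g_\mu(\pi)=D_\phi(\mu,\pi)$, we have $G(\pi,\mu)=\nabla^2\phi(\pi)(\pi-\mu)$, so again $h=\phi$. For interior $p$, equation (4) becomes

$$s(p;\pi,\mu)=g_p(\mu)-g_p(\pi)-\langle\nabla g_p(\pi),\mu-\pi\rangle.$$

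This is nonnegative by Assumption 1, and the inequality extends to all $p\in\Delta$ by continuity.

Finally, suppose that a quadratic penalty is locally admissible. Equation (3) gives

$$2H_{x,p}[d,d]=M(x)[d,d]+\partial_{p-x}M(x)[d,d].$$

Take $p$ uniform and $p+d$ on the boundary, and put $m(t)=M(p+td)[d,d]$. The condition $H_{p+td,p}\succeq0$ gives $m-tm'\ge0$, so $m(t)/t$ is nonincreasing. Then $m$ stays bounded as $t\to1$, which contradicts Assumption 3. ∎
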